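# Gaussian capacity of a one-dimensional molecular communication link with enzymatic reaction cycles in the medium

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether enzymatic reaction cycles placed in the propagation medium can change how the capacity of a diffusion link falls with distance. The cycles use the signalling molecule as an enzyme, so they never produce, destroy or carry it. We study a line of voxels that loses molecules only at its far end, with the receiver at distance $R$. Capacity means the Gaussian capacity under the linear noise approximation, with the mean and variance of the emission rate fixed. If the medium is empty, or binds the signalling molecule by first-order or detailed-balanced reactions, the best capacity over all receivers has order $R^{-2}\log^3R$. If it contains cycles whose rate constants and amounts may be chosen freely for each $R$, the best capacity has order $R^{-6/5}$. The gain arises because a saturated cycle turns diffusion into wave propagation. We also determine the fuel required. With at most $R^\gamma$ catalytic turnovers per emitted molecule, where $0<\gamma<16/5$, the best capacity has order $R^{-2+\gamma/4}\log^{5/2}R$. A budget of $R^{16/5}$ turnovers attains the order $R^{-6/5}$.

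## I. Introduction

Distance is a basic obstacle to communication by diffusion. A signal of angular frequency $\omega$ dies out over a length proportional to $\omega^{-1/2}$, so a link of length $R$ has a bandwidth of order $R^{-2}$ [2], [3].

Awan and Chou [1] proposed raising the capacity of such a link by adding an enzymatic reaction cycle (ERC) to the receiver:

$$
K+Z\ \underset{\beta_2}{\overset{\beta_1}{\rightleftharpoons}}\ C_1\xrightarrow{k_1}K+Z_*,\qquad
P+Z_*\ \underset{\alpha_2}{\overset{\alpha_1}{\rightleftharpoons}}\ C_2\xrightarrow{k_2}P+Z. \tag{1}
$$

The enzyme $K$ is the signalling molecule, and the other species are confined to one voxel. The closed-form channel gain in [1] takes the amount of $K$ from diffusion alone. The medium therefore acts on the cycle, but the cycle does not act back.

In this paper we ask what that back action can do when ERCs are placed between the transmitter and the receiver. An ERC only holds a signalling molecule for a while and releases it where it was caught, so it can only delay the molecule. Nevertheless, we show that ERCs improve the capacity by a power of the distance. For a one-dimensional link under the linear noise approximation, we prove matching upper and lower bounds for each entry below.

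| Reactions in the medium | Order of the best Gaussian capacity |
|---|---|
| None, first-order binding, or binding at detailed balance | $R^{-2}\log^3R$ |
| ERCs with at most $R^\gamma$ turnovers per emitted molecule, $0<\gamma<16/5$ | $R^{-2+\gamma/4}\log^{5/2}R$ |
| ERCs with $\gamma\ge16/5$, or with unlimited fuel | $R^{-6/5}$ |

The first row includes ERCs in the receiver, with any amount of substrate. The location of the cycles is thus essential.

There are two technical difficulties. For the lower bounds, the signal must be launched efficiently into a wave-carrying medium, which we do by tapering the amount of substrate like a horn. For the upper bounds, an arbitrary arrangement of reactions can have sharp resonances. We control these with integral bounds on the signal-to-noise ratio.

Section II reviews related work and Section III sets up the model. Sections IV and V treat passive and ERC-loaded media, and Section VI concludes. The longer estimates are in the appendices.

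## II. Related work

We use the voxel model and Gaussian capacity of [1], [4], which rest on the information rate formula in [5].

Several ways of modifying the medium have been studied. Enzymes that degrade the signalling molecule reduce inter-symbol interference [6]. Relays can detect a signal and emit new molecules [7], [8], or transport molecules actively [9]. Thermodynamic limits on signalling by trigger waves are studied in [10]. The energy cost of sending a bit by free diffusion is computed in [3], which leaves excitable media untreated. Our media conserve the signalling molecule and operate about a stable steady state.

The back action of a module on its input is known as retroactivity [11]. Its effect on information transfer in small circuits is studied in [12]. Its relation to the fuel consumption of an ERC is studied in [13], whose measure of fuel we adopt. Sequestration is known to give a single cycle a band-pass response [14]. The saturated regime that we use is that of Goldbeter and Koshland [15], and the integral feedback produced by a saturated enzyme is familiar from [16].

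We borrow two ideas from circuit theory. A saturated ERC behaves like Bruton's frequency-dependent negative resistor [17], and we use his device of dividing all admittances by $s$. Our integral bounds are of Bode–Fano type [18]. We know of no earlier capacity–distance law for a medium loaded with ERCs.

## III. Modelling and Analysis Framework

Throughout, $R$ is large and logarithms are natural. The constants implied by $\lesssim$ and $\asymp$ depend only on the fixed parameters $c,d,\sigma^2,k_+,k_-,\gamma$. We write $\nabla f_j=f_{j+1}-f_j$ and $\Delta f_j=\nabla f_j-\nabla f_{j-1}$.

### A. Propagation medium and transmitter

The medium is a line of voxels $1,\dots,2R$. A free molecule of $K$ jumps to each neighbouring voxel at rate $d$. The left end reflects, and molecules escape from voxel $2R$ at rate $d$. The transmitter emits into voxel 1 at rate $c+w(t)$, where $w$ is a zero-mean stationary Gaussian process of variance at most $\sigma^2$.

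Each voxel $j<R$ may contain a *load*. This is a mass-action network that conserves $K$, counting free and bound forms, and whose other species stay in that voxel. Let $n_j$ be the steady-state amount of free $K$ in voxel $j$. By conservation, the net flux across every edge to the left of $R$ is $c$, so

$$
n_j=n_R+c(R-j)/d,\qquad j\le R. \tag{2}
$$

We use the linear noise approximation. The full rate equations are linearised at the steady state, and each reaction or diffusion event contributes an independent white noise whose spectral density is its mean rate.

Let $x_j$ be the deviation from $n_j$. In the Laplace domain, the load takes up $K$ at the net rate $s\chi_j(s)x_j-\eta_j$. We call the real rational function $\chi_j$ its *susceptibility*, and require it to have no pole in $\operatorname{Re}s\ge0$. The noise $\eta_j$ has spectrum $\nu_j(\omega)$. For $j<R$,

$$
s(1+\chi_j)x_j=J_{j-1}-J_j+\eta_j,\qquad J_j=d(x_j-x_{j+1})+\xi_j,\qquad J_0=w, \tag{3}
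$$

where $\xi_j$ has spectrum $d(n_j+n_{j+1})$.

### B. Receiver

A *receiver* is any reaction network in voxels $R,\dots,2R$ whose species other than $K$ stay in those voxels, and for which the link has a linearly stable steady state. It may consume $K$. Its output is the count of one of its species.

Our upper bounds hold for every receiver. Our lower bounds use only the reversible conversion (RC) module of [1]. This is $K\rightleftharpoons X$ in voxel $R$, with rate constants $k_+,k_-$ and output $X$. With this receiver, $n_j=c(2R+1-j)/d$.

### C. Capacity of the link

Let $N(\omega)$ be the output noise spectrum divided by the channel gain. As in [1], the capacity is

$$
\mathcal C=\sup\left\{\frac1{2\pi}\int_0^\infty\log\Big(1+\frac{\Phi}{N}\Big)d\omega:\ \Phi\ge0,\ \frac1\pi\int_0^\infty\Phi\,d\omega\le\sigma^2\right\}.
$$

If $N\le N_{\max}$ on a band of width $\Omega$, a flat input spectrum on that band gives

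$$
\mathcal C\ge\frac{\Omega}{2\pi}\log\Big(1+\frac{\pi\sigma^2}{\Omega N_{\max}}\Big). \tag{4}
$$

For every $\lambda>0$ we have $1+\Phi/N\le\max(1,\lambda/N)(1+\Phi/\lambda)$, and hence

$$
\mathcal C\le\frac{\sigma^2}{2\lambda}+\frac1{2\pi}\int_0^\infty\log^+\frac{\lambda}{N}\,d\omega. \tag{5}
$$

To compute $N$, define the *profile* $\varphi$ at $s=i\omega$ by

$$
\varphi_0=\varphi_1=1,\qquad d\,\Delta\varphi_j=s(1+\chi_j)\varphi_j\quad(1\le j<R). \tag{6}
$$

**Lemma 1.** *For every receiver and almost every $\omega$,*

$$
N\ge N_0:=\sum_{1\le j<R}\Big(d(n_j+n_{j+1})|\nabla\varphi_j|^2+\nu_j|\varphi_j|^2\Big). \tag{7}
$$

*For the RC receiver and $\omega\le d$,*

$$
N-N_0\lesssim R\,\big(|\varphi_{R-1}|^2+|\varphi_R|^2\big). \tag{8}
$$

*Proof.* Multiply (3) by $\varphi_j$ and sum by parts to obtain

$$
\varphi_RJ_{R-1}+d\,\nabla\varphi_{R-1}\,x_R=V:=w+\sum_{1\le j<R}(\xi_j\nabla\varphi_j+\eta_j\varphi_j).
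$$

The receiver is coupled to the loaded voxels only through $J_{R-1}$ and $x_R$. Eliminating $J_{R-1}$ shows that its output is a multiple of $V$ plus independent noise from voxels $R,\dots,2R$. This proves (7).

For the RC receiver, let $\psi_R=1$, $\psi_{2R+1}=0$ and $d\Delta\psi_j=s\psi_j$ in between. The same summation gives

$$
J_R=Yx_R+\xi_Y,\qquad Y=-d\nabla\psi_R,\qquad \xi_Y=-\sum_{j=R}^{2R}\xi_j\nabla\psi_j .
$$

Also $\operatorname{Re}Y=d\sum_j|\nabla\psi_j|^2\ge|Y|^2/d$. Thus $|Y|\le d$, and $\xi_Y$ has spectrum at most $2dn_R$.

The equations in voxel $R$ are $sx_R=J_{R-1}-J_R-s\,\delta X$ and $(s+k_-)\delta X=k_+x_R+\xi_X$, where $\xi_X$ has spectrum $2k_+n_R$. They show that $\delta X$ is a multiple of

$$
V-\varphi_R\xi_Y+\big((s+Y)\varphi_R+d\nabla\varphi_{R-1}\big)\xi_X/k_+ .
$$

Since $n_R\lesssim R$, (8) follows. ∎

Put $h=\lfloor R/2\rfloor$ and $E=\sum_{j=1}^h|\nabla\varphi_j|^2$. From (2), (7) and the Cauchy–Schwarz inequality,

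$$
N\ge chE,\qquad |\varphi_j|\le1+\sqrt{N/c}\quad(j\le h+1). \tag{9}
$$

### D. Two integral bounds

Call a function *positive real* if its real part is nonnegative on $\operatorname{Re}s\ge0$.

**Lemma 2.** *Let $1\le j<R$ and $\kappa>0$.*

*(a) If every $s\chi_i$ is positive real, then for every fixed $v\in\mathbb R^j$,*

$$
\int_0^\infty\frac{\kappa\,|\sum_{i=1}^jv_i\varphi_i|^2}{|d\nabla\varphi_j+\kappa\varphi_j|^2}\,d\omega\le\pi\|v\|^2 .
$$

*(b) If every $\chi_i$ is positive real, then for every $\Omega>0$,*

$$
\int_\Omega^{2\Omega}\frac{\kappa\omega^2}{|d\nabla\varphi_j+i\kappa\omega\varphi_j|^2}\,d\omega\le5\pi\Omega\Big(\frac1j+\sqrt{\frac\Omega d}\Big).
$$

*Proof.* Let $\Lambda$ be the positive semidefinite Laplacian of the path $1,\dots,j$, and set

$$
M(s)=d\Lambda+\operatorname{diag}(s+s\chi_i)+t\,e_je_j^T,
$$

with $t=\kappa$ in (a) and $t=\kappa s$ in (b). By (6), $M\varphi=(d\nabla\varphi_j+t\varphi_j)e_j$. Since $M$ is symmetric, $\psi=M^{-1}v$ satisfies

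$$
v^T\varphi=\psi_j(d\nabla\varphi_j+t\varphi_j). \tag{10}
$$

(a) On $\operatorname{Re}s\ge0$, the Hermitian part of $M$ dominates the positive definite matrix $d\Lambda+\kappa e_je_j^T$. So $G=v^TM^{-1}v$ is bounded and analytic there, and $\operatorname{Re}G=\operatorname{Re}\psi^*M\psi\ge\kappa|\psi_j|^2$. For real $\Omega>0$, Poisson's formula reads

$$
G(\Omega)=\frac1\pi\int_{-\infty}^\infty\frac{\Omega\operatorname{Re}G(i\omega)}{\Omega^2+\omega^2}\,d\omega. \tag{11}
$$

We have $G(\Omega)\le\|v\|^2/\Omega$. Multiply (11) by $\Omega$, let $\Omega\to\infty$, and use (10).

(b) Take $v=e_1$ and $G=e_1^T(M/s)^{-1}e_1=s\psi_1$. The Hermitian part of $M/s$ dominates $I+\kappa e_je_j^T$. So $G$ is again bounded and analytic, and $\operatorname{Re}G\ge\kappa|s\psi_j|^2$. By (10) and (11), the integral is at most $5\pi\Omega G(\Omega)$.

At $s=\Omega$ the vector $\psi$ is real, and

$$
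\psi_1^2\le\frac{\|\psi\|^2}{j}+2\|\psi\|\|\nabla\psi\|\le\Big(\frac1{j\Omega}+\frac1{\sqrt{d\Omega}}\Big)\big(\Omega\|\psi\|^2+d\|\nabla\psi\|^2\big).
$$

The last factor is at most $\psi^TM\psi=\psi_1$. Hence $G(\Omega)\le1/j+\sqrt{\Omega/d}$. ∎

## IV. The passive link

This section establishes the baseline. Call a load *passive* if $s\chi(s)$ is positive real. An empty voxel is passive, and so are two broad classes of loads.

1. *First-order binding.* Suppose $K$ is captured at rate $\kappa$ and released after a holding time with Laplace transform $f$. Then $s\chi=\kappa(1-f)$, and $|f|\le1$ on $\operatorname{Re}s\ge0$. The holding process may consume fuel.

2. *Binding at detailed balance.* The Jacobian of the load is $-LD^{-1}$, where $L$ is symmetric positive semidefinite and $D$ is the diagonal matrix of steady-state amounts. Let $Dv$ be the vector of deviations in the noise-free response to $x$. Then $s\chi|x|^2/n=v^*Lv+s\sum_{i\ne K}D_i|v_i|^2$, which has nonnegative real part.

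**Theorem 1.** *In the model of Section III, the supremum of $\mathcal C$ over all passive loads and all receivers is $\asymp R^{-2}\log^3R$. The empty medium with the RC receiver attains this order.*

*Proof.* The upper bound is proved in Appendix A.

In the empty medium, $\varphi_j$ is a polynomial in $s$ with nonnegative coefficients. Its modulus at $s=i\omega$ is therefore at most its value at $s=\omega$. That value is $\cosh(\kappa(j-\frac12))/\cosh(\kappa/2)$, where $2\cosh\kappa-2=\omega/d$, so that $\kappa\le\sqrt{\omega/d}$.

For $\omega\le\Omega=d\log^2R/(16R^2)$ this gives $|\varphi_j|\le R^{1/4}$. Summing (6) then gives $|\nabla\varphi_j|\le R^{-3/4}\log^2R$. By Lemma 1, $N\lesssim R^{3/2}$, and (4) gives $\mathcal C\gtrsim\Omega\log R$. ∎

## V. The ERC-loaded link

Now let each voxel $j<R$ contain finitely many ERCs, possibly none. Each has its own substrate and backward enzyme, with arbitrary positive rate constants and totals

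$$
Z_T=Z+Z_*+C_1+C_2,\qquad P_T=P+C_2 .
$$

Species names denote steady-state amounts. Let $F_j$ be the sum of the turnover rates $k_1C_1$ in voxel $j$. Each turnover uses one molecule of fuel, such as ATP, so the fuel used in the medium per emitted molecule is

$$
g=\frac1c\sum_{j<R}F_j .
$$

### A. The ERC as a load

Consider one ERC in a voxel with free enzyme level $n$. At steady state,

$$
Z=\frac{(\beta_2+k_1)C_1}{\beta_1n},\qquad C_2=\frac{k_1C_1}{k_2},\qquad Z_*=\frac{(\alpha_2+k_2)C_2}{\alpha_1(P_T-C_2)} .
$$

The resulting total increases from $0$ to $\infty$ as $C_1$ runs over $(0,k_2P_T/k_1)$. The steady state is therefore unique.

Put $a=\alpha_1P$, $\mu=\alpha_1(P+Z_*)+\alpha_2+k_2$ and $U=\delta Z_*+\delta C_2$. The linearised equations are

$$
\begin{aligned}
(s+\beta_2+k_1)\delta C_1&=\beta_1Zx-\beta_1n(\delta C_1+U)+\zeta_\beta-\zeta_1,\\
sU&=k_1\delta C_1-k_2\delta C_2+\zeta_1-\zeta_2,\\
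(s+\mu)\delta C_2&=aU+\zeta_\alpha-\zeta_2 .
\end{aligned}
$$

The independent noises $\zeta_\beta,\zeta_1,\zeta_\alpha,\zeta_2$ have spectra $(2\beta_2+k_1)C_1$, $k_1C_1$, $(2\alpha_2+k_2)C_2$ and $k_2C_2$. Eliminating $U$ and $\delta C_2$ gives

$$
\delta C_1=\chi\Big(x+\frac{\zeta_\beta-\zeta_1}{\beta_1Z}-\frac nZW\zeta\Big),\qquad \zeta=\zeta_1-\zeta_2-\frac{k_2(\zeta_\alpha-\zeta_2)}{s+\mu}, \tag{12}
$$

where

$$
\frac1\chi=\frac n{C_1}\Big(1+\frac s{\beta_2+k_1}\Big)+\frac nZ(1+k_1W),\qquad W=\Big(s+\frac{k_2a}{s+\mu}\Big)^{-1}. \tag{13}
$$

The uptake of $K$ is $s\,\delta C_1$, so this $\chi$ is the susceptibility.

**Lemma 3.** *The susceptibility of an ERC is positive real and has no pole in $\operatorname{Re}s\ge0$. At $s=i\omega$ with $\omega>0$, and with $F=k_1C_1$,*

$$
\operatorname{Im}\chi\le\Big(\frac F{2n\omega}\Big)^{1/3}(\operatorname{Re}\chi)^{2/3}, \tag{14}
$$

$$
\nu\le n^2|\chi|^2\Big(\frac{4\omega^2}{(\beta_2+k_1)C_1}+\frac{24k_1C_1}{Z^2}\Big). \tag{15}
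$$

*The first sentence and (14) also hold for several ERCs in one voxel, with $F$ their total turnover rate.*

*Proof.* On $\operatorname{Re}s\ge0$ we have $\operatorname{Re}(1/W)>0$. Hence

$$
p:=\operatorname{Re}(1/\chi)\ge\frac n{C_1}+\frac nZ\ge\frac{2n}{\sqrt{C_1Z}},
$$

which proves the first sentence.

Since $\mu^2\ge4k_2a$, we can write $sW=1-r_1r_2/((s+r_1)(s+r_2))$ with $r_1,r_2>0$. Thus $|W(i\omega)|\le2/\omega$, and $v:=-\operatorname{Im}(1/\chi)\le2nk_1/(Z\omega)$. If $v\le0$, (14) is trivial. Otherwise

$$
\frac{(\operatorname{Im}\chi)^3}{(\operatorname{Re}\chi)^2}=\frac{v^3}{p^2(p^2+v^2)}\le\frac v{p^2}\le\frac{k_1C_1}{2n\omega}.
$$

Susceptibilities in one voxel add, so Hölder's inequality extends (14) to several ERCs.

The spectrum of $(\zeta_\beta-\zeta_1)/(\beta_1Z)$ is $2n^2/((\beta_2+k_1)C_1)$. That of $\zeta$ is at most $3k_1C_1$, because $|1-k_2/(s+\mu)|\le1$ and $\mu^2\ge k_2(2\alpha_2+k_2)$. The spectrum of a sum of two noises is at most twice the sum of their spectra, so (12) gives (15). ∎

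**Lemma 4.** *Every ERC-loaded link with the RC receiver is linearly stable.*

*Proof.* Suppose there is an eigenvalue with $\operatorname{Re}s\ge0$. The eliminations above are valid at this $s$, so the eigenvector is determined by its component $x$, which is nonzero. Put $\chi_R=k_+/(s+k_-)$, $\chi_j=0$ for $j>R$, and $x_{2R+1}=0$. Then

$$
s\sum_j(1+\chi_j)|x_j|^2+d\sum_j|\nabla x_j|^2=0 .
$$

The second sum is positive, so $s\ne0$. Dividing by $s$ and taking real parts gives a contradiction. ∎

### B. Capacity of the ERC-loaded link

Let $\mathcal C^*(R,\gamma)$ be the supremum of $\mathcal C$ over all receivers and all ERC loads with $g\le R^\gamma$. The value $\gamma=\infty$ means that fuel is unlimited.

**Theorem 2.** *In the model of Section III, for fixed $\gamma$ and $R\to\infty$,*

$$
\mathcal C^*(R,\gamma)\asymp
\begin{cases}
R^{-2+\gamma/4}\log^{5/2}R,&0<\gamma<16/5,\\[2pt]
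R^{-6/5},&16/5\le\gamma\le\infty .
\end{cases}
$$

*These orders are attained with the RC receiver and one ERC in each voxel $j<R$. The rate constants of these ERCs depend on $R$ but are the same in every voxel.*

The mechanism is visible in (13). When the backward enzyme is saturated, $W\approx1/s$. Over a wide band we then have $\chi\approx ms$, where $m=Z/(k_1n)$. Without noise, (3) becomes approximately

$$
m\ddot x_j+\dot x_j=d\,\Delta x_j .
$$

This is a damped wave equation in which the substrate supplies the mass. The proofs below use the exact expression (13).

### C. Lower bounds: a tapered medium

Choose parameters with $1\le A\le\log R$ and $\log^3R\le\theta\le R^{4/5}$. The parameter $\theta$ sets the bandwidth, and $A$ sets the attenuation that we tolerate. Define

$$
\Omega=\frac{\theta d}{R^2},\qquad \ell=\sqrt{\frac d\Omega}=\frac R{\sqrt\theta},\qquad k=\frac{\theta\Omega}{A^2},
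$$

$$
\rho_j=\sqrt\ell\,\max\Big\{1-\frac j\ell,\ \sqrt{\frac{A\ell}R}\Big\},\qquad \tau_j=\frac1{\rho_j\rho_{j+1}},\qquad m_j=\frac{d\tau_j}{\Omega^2\rho_j^2}.
$$

Since $AR/\theta\le\rho_j^2\le\ell$, we have

$$
\tau_j\le\frac\theta{AR},\qquad \frac1\Omega\le m_j\le\frac{R^2}{A^2d}. \tag{16}
$$

Use the rate constants $k_1=k_2=\alpha_2=\beta_2=k$ and $\alpha_1=\beta_1=2k/n_1$. In voxel $j$, choose $Z_T$ and $P_T$ to be the totals of

$$
Z=Z_*=km_jn_j,\qquad C_1=C_2=Zn_j/n_1,\qquad P=n_j .
$$

These amounts satisfy the steady-state equations, and Lemma 4 gives stability. By (16) and $n_j\le2cR/d$,

$$
g\le\frac{k^2}c\sum_{j<R}m_jn_j\le\frac{2\theta^4}{A^6}. \tag{17}
$$

Appendix B proves that, for an absolute constant $K_0$,

$$
N(\omega)\lesssim e^{K_0A}(\theta^{3/2}+R),\qquad 3\Omega\le\omega\le4\Omega. \tag{18}
$$

The signal-to-noise ratio in (4) is therefore at least a constant times

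$$
e^{-K_0A}\min\{R^2\theta^{-5/2},\,R/\theta\}. \tag{19}
$$

If $\gamma\ge16/5$, take $A=1$ and $\theta=R^{4/5}/2$. Then $g\le R^\gamma$, and (19) is bounded below. So $\mathcal C\gtrsim\Omega\asymp R^{-6/5}$.

If $\gamma<16/5$, take $A=\epsilon\log R$ and $\theta=R^{\gamma/4}A^{3/2}/2$. Again $g\le R^\gamma$. For a small fixed $\epsilon>0$, (19) exceeds a positive power of $R$. So $\mathcal C\gtrsim\Omega\log R\asymp R^{-2+\gamma/4}\log^{5/2}R$.

### D. Upper bounds

Consider arbitrary ERC loads and any receiver. Put

$$
B_j=\operatorname{Im}(\bar\varphi_j\nabla\varphi_j),\qquad S_j=\sum_{i=1}^j|\varphi_i|^2 .
$$

By (6) and Lemma 3, for $\omega>0$,

$$
B_0=0,\qquad B_j-B_{j-1}=\frac\omega d(1+\operatorname{Re}\chi_j)|\varphi_j|^2\ge\frac\omega d|\varphi_j|^2. \tag{20}
$$

Hence $|\varphi_j||\nabla\varphi_j|\ge\omega S_j/d$. Let $q=\lfloor R/4\rfloor$. Since $|\varphi_j|^2/S_j^2\le1/S_{j-1}-1/S_j$, the Cauchy–Schwarz inequality gives

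$$
\frac{q\omega}d\le\sum_{j=q+1}^{2q}\frac{|\varphi_j||\nabla\varphi_j|}{S_j}\le\sqrt{\frac E{S_q}} .
$$

Together with (9), this yields

$$
\sum_{j=1}^q|d\nabla\varphi_j+iq\omega\varphi_j|^2\le2d^2E+2q^2\omega^2S_q\le\frac{4d^2N}{ch}.
$$

Apply Lemma 2(b) with $\kappa=q$ and average over $q/2<j\le q$. By convexity of $1/x$, the averaged integrand is at least $chq^2\omega^2/(8d^2N)$. For every $\Omega=\theta d/R^2$ with $\theta>0$, we conclude that

$$
\frac1\Omega\int_\Omega^{2\Omega}\frac{d\omega}N\lesssim\theta^{-2}+\theta^{-3/2}. \tag{21}
$$

Jensen's inequality on the octaves $\theta=2^i$, $i\in\mathbb Z$, now gives

$$
\int_0^\infty\log^+\frac\lambda N\,d\omega\lesssim\frac1{R^2}\sum_i2^i\log\big(1+\lambda2^{-2i}+\lambda2^{-3i/2}\big)\lesssim\frac{\lambda^{1/2}+\lambda^{2/3}}{R^2}.
$$

Taking $\lambda=R^{6/5}$ in (5) proves $\mathcal C\lesssim R^{-6/5}$ for any amount of fuel. Appendix C proves the stronger bound for $\gamma<16/5$, which completes the proof of Theorem 2. ∎

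**Discussions:** (1) The bound $R^{-6/5}$ uses only that each $\chi_j$ is positive real. ERCs are therefore optimal in order among all loads with this property. By Theorem 1, neither nonlinear binding at equilibrium nor fuel-driven first-order binding improves on the order of the empty medium.

(2) Multiply $c$, $\sigma^2$ and all amounts by a common factor, and divide the bimolecular rate constants by it. This leaves $\mathcal C$ and $g$ unchanged and shrinks the relative fluctuations. The theorems should thus be read with the large-system limit taken at each $R$. We make no claim about the exact jump process, whose information rate can differ from the Gaussian one [19].

## VI. Conclusions

On a line of voxels under the linear noise approximation, moving enzymatic reaction cycles from the receiver into the medium changes the best Gaussian capacity from order $R^{-2}\log^3R$ to order $R^{-6/5}$. Until this limit is reached, the gain grows as the fourth root of the fuel used per molecule, up to logarithms. We have not determined the leading constants. We have also not treated media of higher dimension, losses along the line, or ERC rate constants fixed independently of $R$.

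## Appendix A: Upper bound for passive loads

Passivity and (6) give $\operatorname{Re}(\bar\varphi_j\Delta\varphi_j)\ge0$. Summing gives $\operatorname{Re}(\bar\varphi_j\nabla\varphi_j)\ge\sum_{i<j}|\nabla\varphi_i|^2$, and hence

$$
|\varphi_{j+1}|^2-|\varphi_j|^2\ge\sum_{i\le j}|\nabla\varphi_i|^2. \tag{22}
$$

In particular, $|\varphi_j|$ is nondecreasing and at least 1.

Let $I\subseteq\{1,\dots,h\}$ be a block of $b$ consecutive voxels starting at $a$, and let $0<\delta\le1/2$. Call $I$ *$\delta$-flat* at $\omega$ if $b\sum_{j\in I}|\nabla\varphi_j|^2\le\delta^2|\varphi_a|^2$. We claim that

$$
\operatorname{meas}\{\omega>0: I\text{ is }\delta\text{-flat}\}\le144\pi\,\delta d/b^2. \tag{23}
$$

On a flat block, $|\varphi_j-\varphi_a|\le\delta|\varphi_a|$. There are at least $b/2$ indices $j\in I$ with $j-a+1\ge b/2$. For each of them, apply Lemma 2(a) with $\kappa=\delta d/b$ and $v$ the indicator of $\{a,\dots,j\}$.

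At a flat frequency, $|v^T\varphi|\ge b|\varphi_a|/4$. The average of $|d\nabla\varphi_j+\kappa\varphi_j|^2$ over these $j$ is at most $9\delta^2d^2|\varphi_a|^2/b^2$. The averaged integrand is therefore at least $b^3/(144\delta d)$, while its integral is at most $\pi b$. This proves (23).

Now suppose that $N(\omega)\le ct$. If $t\le1/4$, then (9) shows that $\{1,\dots,h\}$ is $\sqrt t$-flat. These frequencies have measure $\lesssim\sqrt t/R^2$.

If $1/4<t\le R^2/c$, put $M=\lceil36\log(1+\sqrt t)\rceil$ and $b=\lfloor h/(M+1)\rfloor$. Consider the blocks of length $b$ starting at $a_i=1+(i-1)b$. If block $i\le M$ is not $\frac12$-flat, then (22) gives $|\varphi_{a_{i+2}}|^2\ge\frac54|\varphi_{a_i}|^2$. On the other hand, (9) gives

$$
\sum_{i=1}^M\log\frac{|\varphi_{a_{i+2}}|^2}{|\varphi_{a_i}|^2}\le4\log(1+\sqrt t).
$$

All terms are nonnegative and $\log\frac54>\frac29$, so at least $M/2$ of these blocks are $\frac12$-flat. Summing (23) over the blocks shows that these frequencies have measure $\lesssim b^{-2}\lesssim R^{-2}\log^2(2+t)$.

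Finally,

$$
\int_0^\infty\log^+\frac{R^2}N\,d\omega=\int_0^{R^2/c}\operatorname{meas}\{N\le ct\}\,\frac{dt}t\lesssim\frac{\log^3R}{R^2},
$$

and (5) with $\lambda=R^2$ completes the proof. ∎

## Appendix B: Noise of the tapered medium

We prove (18). Let $s=i\omega=ir\Omega$ with $3\le r\le4$. Note that $n_j/n_1\in[\frac12,1]$ for $j\le R$. Also, $\Omega/k=A^2/\theta$ and $\max_j\tau_j$ tend to zero uniformly over the allowed parameters.

*The susceptibility.* In voxel $j$, $k_2a/\mu\le kP/Z_*=1/m_j$. By (16),

$$
|sW-1|\le\frac1{m_j\omega-1}\le\frac1{2m_j\Omega}\le\frac12 .
$$

Equation (13) becomes

$$
\frac{m_js}{\chi_j}=sW+\frac sk\Big[1+\frac{n_1}{n_j}\Big(1+\frac s{2k}\Big)\Big].
$$

Hence $\chi_j=m_js\,\big(1+O(1/(m_j\Omega)+A^2/\theta)\big)$, and $|\chi_j|\le3m_j\omega$. Substitution in (15) gives

$$
\nu_j\lesssim m_jn_j\omega^2. \tag{24}
$$

Since $\tau_j/(m_j\Omega)=\rho_j^2/\ell^2$, we can also write

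$$
\rho_j^2\,\frac{s(1+\chi_j)}d-\rho_j\Delta\rho_j=-r^2\tau_j+\varepsilon_j,\qquad
\varepsilon_j=O\Big(\frac{\rho_j^2}{\ell^2}+\frac{\tau_jA^2}\theta+\rho_j\Delta\rho_j\Big).
$$

The sequence $\rho$ is convex and nonincreasing, with $\rho_j\le\sqrt\ell$ and initial slope $-1/\sqrt\ell$. Thus $\sum\rho_j\Delta\rho_j\le1$. Moreover, $\sum_{1\le j<R}\rho_j^2\le(1+A)\ell^2$ and $\sum_{1\le j<R}\tau_j\le\theta/A$. It follows that $\sum_{1\le j<R}|\varepsilon_j|=O(A)$, with an absolute constant.

*The profile.* Make the Liouville substitution $\varphi_j=\rho_jy_j$, and put $p_j=\nabla y_j/\tau_j$. Then (6) is equivalent to

$$
p_j=p_{j-1}-r^2\tau_jy_j+\varepsilon_jy_j,\qquad y_{j+1}=y_j+\tau_jp_j .
$$

When $\varepsilon_j=0$, the map $(y_j,p_{j-1})\mapsto(y_{j+1},p_j)$ is a symplectic Euler step for a harmonic oscillator. Direct substitution shows that it preserves the standard modified energy

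$$
Q_j(y,p)=|p|^2+r^2|y|^2-r^2\tau_j\operatorname{Re}(\bar yp).
$$

These forms are uniformly comparable to $|y|^2+|p|^2$. In general, therefore,

$$
Q_{j+1}(y_{j+1},p_j)\le\exp\big(O(|\varepsilon_j|+|\nabla\tau_j|)\big)\,Q_j(y_j,p_{j-1}).
$$

The sequence $\tau$ is monotone, so $\sum|\nabla\tau_j|\le1$. The initial values are $y_1=1/\rho_1$ and $p_0=\rho_0-\rho_1$, both $O(\ell^{-1/2})$. Hence, for an absolute constant $K_0$,

$$
|y_j|^2+|p_{j-1}|^2\le e^{K_0A}/\ell,\qquad1\le j\le R. \tag{25}
$$

*The noise.* We have $\nabla\varphi_j=p_j/\rho_j+y_j\nabla\rho_j$, where $\sum_{j<R}\rho_j^{-2}\le\theta$ and $\sum|\nabla\rho_j|^2\le1$. By (24), $\nu_j|\varphi_j|^2\lesssim n_j\tau_j|y_j|^2$. So (7) and (25) give

$$
N_0\lesssim e^{K_0A}R\theta/\ell=e^{K_0A}\theta^{3/2}.
$$

Finally, (25) gives $|\varphi_j|^2\le e^{K_0A}$, and (8) yields (18). ∎

## Appendix C: Upper bound under a fuel constraint

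Let $g\le R^\gamma$ with $0<\gamma<16/5$. We show that at high frequencies $B_j$ must grow by a large factor along the line.

Put $f_j=F_j/(2dn_j)$. By (2), $\sum_{j\le h}f_j\le R^{\gamma-1}$. From (6), (14) and (20),

$$
-\operatorname{Re}(\bar\varphi_j\Delta\varphi_j)=\frac\omega d\operatorname{Im}\chi_j\,|\varphi_j|^2\le\big(f_j|\varphi_j|^2\big)^{1/3}(B_j-B_{j-1})^{2/3}. \tag{26}
$$

*One block.* Let $I=\{j_0-b,\dots,j_0+b\}\subseteq\{2,\dots,h\}$ with $b\ge2$. Write

$$
B=B_{j_0-b-1}>0,\qquad D=B_{j_0+b}-B,\qquad S=\sum_I|\varphi_j|^2,\qquad f_I=\sum_If_j .
$$

By (20), $S\le dD/\omega$. Define the cutoff $v_j=(1-|j-j_0|/b)_+$, and put $u_j=v_j\varphi_j$ and $T=\sum|\nabla u_j|^2$. Summation by parts gives the usual localisation identity

$$
T=-\sum v_j^2\operatorname{Re}(\bar\varphi_j\Delta\varphi_j)+\sum(\nabla v_j)^2\operatorname{Re}(\bar\varphi_j\varphi_{j+1}).
$$

Using (26), Hölder's inequality and $|u_j|^2\le bT$, we get

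$$
T\le(f_IbT)^{1/3}D^{2/3}+S/b^2 .
$$

Young's inequality then gives $T\le\sqrt{f_Ib}\,D+3S/(2b^2)$.

In the other direction, $\sum v_jv_{j+1}=2(b^2-1)/(3b)\ge b/2$, so

$$
\frac{bB}2\le\sum v_jv_{j+1}B_j=\sum\operatorname{Im}(\bar u_j\nabla u_j)\le\sqrt{ST}.
$$

With $t=\omega b^2/d$, these estimates combine to give

$$
\Big(\frac DB\Big)^2\ge\frac t{4\sqrt{f_Ib}+6/t}. \tag{27}
$$

*Many blocks.* Let $A=K_1\log R$, with $K_1$ a constant to be chosen. Set

$$
\Omega_*=dR^{\gamma/4-2}A^{3/2},\qquad b=\big\lceil R^{1-\gamma/4}A^{-1/2}\big\rceil,\qquad t_*=\Omega_*b^2/d .
$$

Both $b$ and $R/b$ tend to infinity, and $t_*\sim A^{1/2}R^{-\gamma/4}\to0$.

The set $\{2,\dots,h\}$ contains at least $R/(5b)$ disjoint blocks. At least half of them have $f_I\le10bR^{\gamma-2}$, and hence $\sqrt{f_Ib}=O(1/t_*)$. The right side of (27) increases with $t$. So for $\omega\ge\Omega_*$, each of these blocks has $D/B\ge\kappa_1t_*$, where $\kappa_1>0$ is absolute.

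Since $B_j$ is increasing and $Rt_*/b\sim A$, we obtain $B_h\ge B_1e^{\kappa_2A}$ with an absolute $\kappa_2>0$. Also $B_1\ge\omega/d\ge R^{-2}$. Choosing $K_1=5/\kappa_2$ gives $B_h\ge R^3$. But (9) gives

$$
B_h\le|\varphi_h||\varphi_{h+1}|\le\big(1+\sqrt{N/c}\big)^2 .
$$

Thus $N>R^2$ for almost every $\omega\ge\Omega_*$.

For the remaining frequencies, $|\nabla\varphi_1|\ge\omega/d$, so $N\ge c\omega^2/d^2$ by (9). Taking $\lambda=R^2$ in (5), we conclude that

$$
\mathcal C\lesssim R^{-2}+\int_0^{\Omega_*}\log^+\frac{R^2d^2}{c\omega^2}\,d\omega\lesssim R^{-2+\gamma/4}\log^{5/2}R .\qquad∎
$$
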